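\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Ea}{\mathcal{E}_{\mathrm{avg}}}
\newcommand{\Em}{\mathcal{E}_{\max}}
\newcommand{\sa}{s_{\mathrm{a}}}

\begin{document}

\title{Optimal Learning-Privacy Exponents for Differentially Private Over-the-Air Federated Distillation}
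\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air federated distillation (FD) lets wireless devices (WDs) train jointly while exposing only class-averaged predictions. The convergence bound of Hu, Yan and Zhang for its differentially private (DP) version decays as $T^{-1/2}$ in the number of rounds $T$ and stalls at a constant even without noise. In this paper, we determine the optimal learning-privacy exponents of this system. We design a scheme in which WDs clip their model updates, transmit increments of their knowledge, and finish training locally. With the same signal dimension and peak power, and under weaker assumptions, its average squared gradient norm is $O(T^{-4/7})$ at a fixed noise level, with no error floor. For $M$ equally weighted WDs under $(\varepsilon,\delta)$-DP, the error is $\widetilde O((M\varepsilon)^{-8/7})$, regardless of the model size. A second scheme gives $\widetilde O((M\varepsilon)^{-1})$ for every individual WD. We then prove matching lower bounds, up to logarithmic factors, for FD protocols with polynomially many local gradient evaluations and arbitrary transceivers. Logarithmically many classes suffice for these bounds. In particular, the rate $(M\varepsilon)^{-4/3}$ that variance reduction yields for a shared model is unattainable by such protocols.
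\end{abstract}

\section{Introduction}
Federated learning (FL) trains a model on data that remain at wireless devices (WDs), with a parameter server (PS) combining their updates \cite{FL}. Its uplink load grows with the model size. Federated distillation (FD) avoids this growth by exchanging one averaged prediction vector per class \cite{Jeong}, and a multiple-access channel can sum these vectors over the air \cite{Ahn}. Recent work on over-the-air FD includes transceiver optimization \cite{OTAFD} and noncoherent estimation \cite{SCENE}.

Predictions still reveal information about local data, which motivates differential privacy (DP) \cite{DP}. Client-level DP for distillation by voting is studied in \cite{Quota}. The work closest to ours is that of Hu, Yan and Zhang \cite{HYZ}, who introduced DP over-the-air FD. For aligned transceivers with effective noise variance $\Phi$, their main theorem bounds the expected squared gradient norm of a WD after $T$ rounds by
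\begin{equation}\label{eq:old}
8\gamma L_2S+O\big((1+\Phi)/\sqrt T\big).
\end{equation}
Here $\gamma$ is the distillation weight, $L_2$ is a Lipschitz constant of the model, and $S$ bounds the gradients. The first term also appears in \cite{OTAFD}. It does not decrease with more rounds, more power or weaker privacy, so \eqref{eq:old} leaves the cost of privacy in FD undetermined.

More is known when all participants share one nonconvex model. With $n$ protected records, the authors in \cite{Arora,Tran,DIFF2} reduced the squared gradient norm from order $(n\varepsilon)^{-1}$ to $(n\varepsilon)^{-4/3}$ by privatizing gradient differences. A further gain in low dimension was obtained in \cite{Lowy} through the exponential mechanism, which searches an exponentially large set. Gradient differences help because a short public step forces a small change in every participant's message. FD lacks this property. Its local models are hidden, and a small change in the broadcast can move a WD's predictions a long way.

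This leads to three difficulties. First, the distillation target moves during training. Second, limiting the speed of the local models makes their messages cheap to protect, but leaves some WDs far from stationarity. Third, a hidden model accumulates the influence of each sample, so the usual sensitivity bound for an average does not apply.

Our contributions are as follows. 1) We replace \eqref{eq:old} by $O(1/T+(\Phi/T)^{4/7})$ for the average over WDs, and by $O(1/T+(\Phi/T)^{1/2})$ for the worst WD. The two schemes need neither bounded gradients nor globally bounded losses. 2) We give a privacy calibration that accounts for the hidden models, with a closed-form transceiver. For $M$ WDs, the two errors become $\widetilde O((M\varepsilon)^{-8/7})$ and $\widetilde O((M\varepsilon)^{-1})$. 3) We prove that both exponents are optimal for query-based FD protocols, under either a privacy budget or an energy budget.

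Several ingredients come from earlier work. Our potential function rests on the variance identity behind $k$-means; a related alternating-descent analysis of centroid exchange appears in \cite{GCA}. The tracking recursion is of the type used in \cite{STORM,Tran}. Coordinating hidden local decisions through a DP public signal follows \cite{Hsu}. The lower bound uses hidden directions as in \cite{Carmon} and the fingerprinting lemma of \cite{SU}. Oracle lower bounds for private optimization appear in \cite{MN}, and low-dimensional hard instances without privacy, including recursive ones, appear in \cite{GD7,Fixed}. To our knowledge, the exponent $4/7$, the scheme attaining it and the two-group instance proving its optimality are new.

\section{System Model}
\subsection{FD System}
We use the system of \cite{HYZ}, with one PS, $M$ WDs and $K$ classes. WD $i$ holds $B_i$ samples $(\bu_i^b,v_i^b)$, of which $B_i^k$ have label $k$. These counts are public. Write $B^k=\sum_iB_i^k>0$, $B=\sum_iB_i$, $w_i=B_i/B$ and $\pi_k=B^k/B$. A model $\bth\in\mathbb R^D$ outputs a probability vector $G_{\bth}(\bu)\in\mathbb R^K$. Let $\Sigma$ be the set of tuples $\br=(\br^1,\dots,\br^K)$ of probability vectors. For $\br\in\Sigma$, the local loss is
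\begin{equation}\label{eq:F}
F_i(\bth;\br)=\frac1{B_i}\sum_{b=1}^{B_i}\Big(f(\bth;\bu_i^b,v_i^b)+\gamma\big\|G_{\bth}(\bu_i^b)-\br^{v_i^b}\big\|^2\Big),
\end{equation}
where $\gamma>0$ and $\|\cdot\|$ is the Euclidean norm. The local and global knowledge of models $\{\bth_{i,t}\}$ are
\begin{equation}\label{eq:q}
\bq_{i,t}^k=\frac1{B_i^k}\sum_{b:\,v_i^b=k}G_{\bth_{i,t}}(\bu_i^b),\qquad
\bq_t^k=\sum_{i=1}^M\frac{B_i^k}{B^k}\bq_{i,t}^k .
\end{equation}
If $B_i^k=0$, then $\bq_{i,t}^k$ is any fixed probability vector.

Let $\{\hat\bth_i\}$ be the final models and $\hat\bq$ their exact global knowledge. We measure
\begin{equation}\label{eq:err}
\Ea=\sum_{i=1}^Mw_i\,\E\|\nabla F_i(\hat\bth_i;\hat\bq)\|^2,\qquad
\Em=\max_i\,\E\|\nabla F_i(\hat\bth_i;\hat\bq)\|^2,
\end{equation}
with gradients taken in the first argument. Theorem 1 of \cite{HYZ} bounds the individual terms, and the design problem there minimizes the sum of these bounds. We also write
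\[
\|\br\|_\pi^2=\sum_k\pi_k\|\br^k\|^2,\qquad \chi_i=\sum_k\frac{(B_i^k/B_i)^2}{\pi_k},\qquad \chi=\max_i\chi_i\ge1 .
\]
The number $\chi$ measures label skew. The system is \emph{symmetric} if all $B_i^k$ are equal, in which case $w_i=1/M$ and $\chi=1$.

\subsection{DP-based Transmit Signal Design}
In round $t$, WD $i$ forms a payload $\bs_{i,t}^k\in\mathbb R^K$ with $\|\bs_{i,t}^k\|\le1$ for each class. The channel coefficients $h_{i,t}\ne0$ form a fixed sequence, and the current ones are known. Given scalars $\lambda_t^k>0$ that do not depend on the data, the WD transmits
\begin{equation}\label{eq:x}
\bx_{i,t}^k=\frac{\lambda_t^kB_i^k}{h_{i,t}B^k}\,\bs_{i,t}^k,\qquad\text{subject to}\quad \|\bx_{i,t}^k\|^2\le KP_i .
\end{equation}
As in \cite{HYZ}, a round takes $K^2$ slots and $P_i$ limits the power per slot within each class block. The PS is honest but curious.

\begin{definition}
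An observation is $(\varepsilon,\delta)$-DP for WD $i$ if its laws $\mathbb P,\mathbb P'$ under any two neighboring datasets of that WD satisfy $\mathbb P(O)\le e^\varepsilon\mathbb P'(O)+\delta$ for all events $O$. Neighbors have the same class counts. They differ in one sample for \emph{sample-level} DP, and arbitrarily for \emph{device-level} DP.
\end{definition}

Our schemes achieve the stronger device-level notion. Our lower bound needs only the sample-level notion used in \cite{HYZ}.

\subsection{Over-the-Air Knowledge Aggregation}
The PS receives $\sum_ih_{i,t}\bx_{i,t}^k$ plus white Gaussian noise of variance $\sigma_n^2>0$ per real dimension. Dividing the real part by $\lambda_t^k$ gives
\begin{equation}\label{eq:y}
\by_t^k=\sum_{i=1}^M\frac{B_i^k}{B^k}\bs_{i,t}^k+\bm\xi_t^k,\qquad
\Phi_t:=\E\|\bm\xi_t\|_\pi^2=K\sigma_n^2\sum_k\frac{\pi_k}{(\lambda_t^k)^2}.
\end{equation}
In the two schemes below, $t$ counts model updates. The PS keeps an estimate $\bar\br_t$ and broadcasts its classwise Euclidean projection $\hat\br_t\in\Sigma$ without error. Given a threshold $\tau>0$, a WD \emph{refines} a model at $\br$ by running gradient descent on $F_i(\cdot;\br)$ until the gradient norm is at most $\tau$. The step size is $1/L_1$, where $L_1$ is the smoothness constant in Assumption 1.

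\emph{Scheme I.} Let $T=3R$, fix a step size $\eta$, and put $\beta=\min\{1,L_2\eta\tau\}$. The PS announces independent uniform indices $t_1,t_2\in\{0,\dots,R-1\}$.
\begin{enumerate}
\item \emph{Initialization ($R$ rounds).} WD $i$ repeats the payload $\bq_{i,0}$. The PS averages the signals \eqref{eq:y} to obtain $\bar\br_0$.
\item \emph{Tracking ($R$ rounds).} For $t=0,\dots,R-1$, WD $i$ computes $\bg_{i,t}=\nabla F_i(\bth_{i,t};\hat\br_t)$ and sets
\begin{equation}\label{eq:step}
\bth_{i,t+1}=\bth_{i,t}-\eta\min\{1,\tau/\|\bg_{i,t}\|\}\,\bg_{i,t}.
\end{equation}
Its payload is $(\bq_{i,t+1}-(1-\beta)\bq_{i,t})/(2\beta)$. On receiving $\by$, the PS sets $\bar\br_{t+1}=(1-\beta)\bar\br_t+2\beta\by$.
\item \emph{Selection ($R$ rounds).} Let $I_{i,t}$ be the indicator of $\|\bg_{i,t}\|>\tau$. For every class, WD $i$ repeats the payload $(I_{i,t_1}-I_{i,t_2},0,\dots,0)$. The PS averages the first entry of $\sum_k\pi_k\by^k$ over these rounds. It announces $\hat t=t_1$ if the average is nonpositive, and $\hat t=t_2$ otherwise.
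\item \emph{Refinement (no uplink).} WD $i$ refines $\bth_{i,\hat t}$ at $\hat\br_{\hat t}$ to obtain $\hat\bth_i$.
\end{enumerate}

\emph{Scheme II.} There are $R\le T$ epochs of $\lfloor T/R\rfloor$ rounds. In epoch $t=0,\dots,R-1$, WD $i$ repeats the payload $\bq_{i,t}$, and the PS averages the signals to obtain $\bar\br_t$. WD $i$ then refines $\bth_{i,t}$ at $\hat\br_t$ to obtain $\bth_{i,t+1}$. The output is $\hat\bth_i=\bth_{i,\hat t+1}$ for a common uniform index $\hat t\in\{0,\dots,R-1\}$.

\section{Theoretical Analysis and Problem Formulation}
This section bounds the learning error for a given noise level, and then finds a noise level sufficient for privacy.

\subsection{Convergence Analysis}
The following conditions are imposed on all admissible datasets.
\begin{itemize}
\item \textit{\textbf{Assumption 1:}} For every $\br\in\Sigma$, $\nabla F_i(\cdot;\br)$ is $L_1$-Lipschitz.
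\item \textit{\textbf{Assumption 2:}} For every input $\bu$, $\bth\mapsto G_{\bth}(\bu)$ is differentiable and $L_2$-Lipschitz.
\item \textit{\textbf{Assumption 3:}} The loss $f$ is nonnegative, and $F_i(\bth_{i,0};\br)\le f_{\max}$ for all $\br\in\Sigma$.
\end{itemize}
Assumption 3 replaces the global bounds on the loss and on its gradient in \cite{HYZ}. The notation $O(\cdot)$ hides $\gamma,L_1,L_2$ and $f_{\max}$, while $\widetilde O(\cdot)$ also hides logarithms and powers of $K$.

\begin{theorem}\label{th:conv}
Let Assumptions 1--3 hold, let $\Phi\ge\frac1T\sum_{t=1}^T\Phi_t$, and put $A=\gamma L_2$. All payloads of both schemes have norm at most one. For $0<\eta\le1/L_1$, Scheme I satisfies
\begin{equation}\label{eq:main}
\Ea\le8\chi\Omega+\frac{64\chi A^2\Omega^2}{\tau^4},\qquad
\Omega=\frac{12f_{\max}}{\eta T}+28A^2\Phi\Big(\frac9T+12L_2\eta\tau\Big).
\end{equation}
Scheme II satisfies
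\begin{equation}\label{eq:main2}
\Em\le2\tau^2+8\chi A^2\Big(\frac{f_{\max}}{\gamma R}+\frac{4R\Phi}{T}\Big).
\end{equation}
In particular, for $\Phi\le T$, explicit parameter choices give, respectively,
\begin{equation}\label{eq:rates}
\Ea=O\Big(\frac\chi T+\chi\Big(\frac\Phi T\Big)^{4/7}\Big),\qquad
\Em=O\Big(\frac\chi T+\chi\Big(\frac\Phi T\Big)^{1/2}\Big).
\end{equation}
Each WD evaluates $O(T+T/\tau^2)$ gradients.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

The exponent $4/7$ comes from the two effects of $\tau$ in \eqref{eq:main}. A small threshold makes the increments small, so they can be amplified before transmission. After tuning $\eta$, this gives $\Omega$ of order $\sqrt{\tau\Phi/T}$. However, a fraction of up to $\Omega/\tau^2$ of the WDs is then clipped, and their refinement shifts the global knowledge by that order. The two errors balance when $\tau^4$ is of order $\Omega$.

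\subsection{DP Analysis}
\begin{theorem}\label{th:dp}
Let $\varepsilon_i>0$, $0<\delta_i<1$ and $\rho_i=2(\ln(1/\delta_i)+\varepsilon_i)/\varepsilon_i^2$. In either scheme, the entire view of the PS is device-level $(\varepsilon_i,\delta_i)$-DP for WD $i$ if
\begin{equation}\label{eq:dp}
\sum_{t=1}^T\sum_{k=1}^K\Big(\frac{2\lambda_t^kB_i^k}{\sigma_nB^k}\Big)^2\le\frac1{\rho_i}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\begin{remark}\label{rem}
The noise variance prescribed in \cite[Theorem 2]{HYZ} has an additional factor $B_i^{-2}$. It rests on \cite[Lemma 1]{HYZ}, which bounds the effect of one sample on $\bq_{i,t}^k$ by $\sqrt2/B_i$. The argument there holds the local model fixed, although the model depends on that sample. The bound can fail, as the following example shows.

Take $K=2$, $\gamma=1$, $G_\theta=(\frac12+\frac14\sin\theta,\frac12-\frac14\sin\theta)$ and $f=2+\cos^2\theta+u\sin\theta$. Let all features be $u=0$, except for one that equals $\pm1$. If every broadcast vector is $(\frac12,\frac12)$, then
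\[
F_i'(\theta)=\cos\theta\,\big(-\tfrac74\sin\theta\pm1/B_i\big).
\]
Gradient descent from $0$ with steps $\eta_0/\sqrt t\le1/L_1$ converges monotonically to $\mp\pi/2$. The distance between the two knowledge vectors thus tends to $1/\sqrt2$ for every $B_i$. By continuity, the violation persists for nearby broadcasts. We therefore use \eqref{eq:dp} in all comparisons.
\end{remark}

\subsection{Problem Formulation}
To ask whether \eqref{eq:rates} can be improved, we let the learning rule vary together with the transceiver.

\begin{definition}\label{def:prot}
A \emph{$Q$-query FD protocol} has any finite number of rounds and slots. Each WD accesses $f$ and $G$ through at most $Q\ge1$ queries. A query at $\bth$ returns their values and first derivatives at $\bth$ on all of that WD's own samples. The query points and final model of a WD are functions of its dataset, its earlier answers, the broadcasts and public randomness. Its transmit signals are arbitrary functions of this information and of private randomness, such as artificial noise. The processing at the PS is arbitrary.
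\end{definition}

This class contains both schemes and the method of \cite{HYZ}. For $\mathcal E\in\{\Ea,\Em\}$, the co-design problem is
\[
\mbox{(P1)}\qquad\inf_{\text{$Q$-query protocols}}\ \ \sup_{\text{instances satisfying Assumptions 1--3}}\ \mathcal E,
\]
subject to the power limits and the DP requirements.

\section{Communication-Learning Co-design}
We first choose the transceiver for a given $T$ and then choose $T$. Finally, we show that the resulting exponents are optimal for (P1).

\begin{proposition}\label{pr:tx}
Let $\rho=\max_iw_i^2\chi_i\rho_i$. The causal choice
\begin{equation}\label{eq:lambda}
\lambda_t^k=\min\Big\{\min_{i:B_i^k>0}\frac{B^k|h_{i,t}|\sqrt{KP_i}}{B_i^k},\ \sigma_n\sqrt{\frac{\pi_k}{4T\rho}}\Big\}
\end{equation}
satisfies \eqref{eq:x} and \eqref{eq:dp} for every WD. Moreover,
\[
\Phi_t\le4TK^2\rho+\Phi_t^{\rm ch},\qquad
\Phi_t^{\rm ch}=\sum_k\pi_k\max_i\frac{(B_i^k/B^k)^2\sigma_n^2}{P_i|h_{i,t}|^2}.
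\]
\end{proposition}
\begin{proof}
See Appendix C.
\end{proof}

Thus, reducing the transmit power lets the channel noise supply all the required privacy.

\begin{proposition}\label{pr:T}
Suppose that $K^2\rho\le1$ and $\frac1T\sum_t\Phi_t^{\rm ch}\le\Phi^{\rm ch}$. Let $T$ be a multiple of three with
\[
T\ge T^\ast=\max\big\{(K^2\rho)^{-4/7},\ \Phi^{\rm ch}/(K^2\rho)\big\}.
\]
With \eqref{eq:lambda}, Scheme I attains $\Ea=O(\chi(K^2\rho)^{4/7})$ and Scheme II attains $\Em=O(\chi(K^2\rho)^{1/2})$. In a symmetric system with common requirements $\varepsilon\le1$ and $\delta\le1/2$, these bounds are
\begin{equation}\label{eq:final}
\Ea=O\bigg(\Big(\frac{K\sqrt{\ln(1/\delta)}}{M\varepsilon}\Big)^{8/7}\bigg),\qquad
\Em=O\bigg(\frac{K\sqrt{\ln(1/\delta)}}{M\varepsilon}\bigg).
\end{equation}
\end{proposition}
\begin{proof}
See Appendix C.
\end{proof}

The guarantees do not deteriorate when training runs beyond $T^\ast$, and they do not depend on $D$.

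\begin{theorem}\label{th:lb}
Fix $\gamma,L_1,L_2>0$ and $f_{\max}\ge2\gamma$. There are constants $c,C>0$, depending only on these, with the following property. Consider a symmetric system with $N:=M\varepsilon\ge C$ and $K\ge C\ln(MQ)$. Suppose that a $Q$-query FD protocol satisfies one of the following conditions.
\begin{itemize}
\item[(a)] The broadcasts and public randomness are jointly sample-level $(\varepsilon,\delta)$-DP for every WD, where $\varepsilon\le1$ and $\delta\le1/M$.
\item[(b)] On the Gaussian channel of Section II, every WD obeys $\sum_t|h_{i,t}|^2\|\bx_{i,t}\|^2\le\varepsilon^2\sigma_n^2$ in every run, where $\varepsilon\le\sqrt M$.
\end{itemize}
Then each of the following inequalities holds on some instance satisfying Assumptions 1--3:
\begin{equation}\label{eq:lb}
\Ea\ge\frac{c}{K^6(N\ln N)^{8/7}},\qquad \Em\ge\frac{c}{K^6N\ln^2N}.
\end{equation}
\end{theorem}
\begin{proof}
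See Appendix D.
\end{proof}

In the hard instance, a minority forming a fraction of about $\phi$ of the WDs holds noisy copies of many secret keys. The other WDs must learn all of the keys before the error can fall below order $\phi^2$. Up to logarithms, we fit $\phi^{-3/2}$ keys into the instance for $\Ea$, and $\phi^{-2}$ keys for $\Em$. Privacy lets the minority disclose only about $(\phi M\varepsilon)^2$ keys. Equating these counts gives the exponents in \eqref{eq:lb}.

\section{Analytical Comparison}
Table \ref{tab} compares the guarantees for a symmetric system. All entries are proved bounds, and we report no simulations. The first row combines \eqref{eq:old} with the calibration \eqref{eq:dp} and optimizes $T$.

\begin{table}[h]
\centering
\caption{Bounds on the squared gradient norm}\label{tab}
\begin{tabular}{llll}
\hline
 & Fixed noise level & Under $(\varepsilon,\delta)$-DP & Lower bound\\
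\hline
\cite{HYZ}, either criterion & $8\gamma L_2S+O(T^{-1/2})$ & $8\gamma L_2S+\widetilde O((M\varepsilon)^{-1})$ & none\\
Scheme II, $\Em$ & $O(T^{-1/2})$ & $\widetilde O((M\varepsilon)^{-1})$ & $\widetilde\Omega((M\varepsilon)^{-1})$\\
Scheme I, $\Ea$ & $O(T^{-4/7})$ & $\widetilde O((M\varepsilon)^{-8/7})$ & $\widetilde\Omega((M\varepsilon)^{-8/7})$\\
\hline
\end{tabular}
\end{table}

Suppose that $1/\delta\ge M$ and $\Phi^{\rm ch}$ are polynomially bounded in $M$, and take $T$ of order $T^\ast$. Both schemes then use polynomially many queries. For a sufficiently large polynomial $Q$ and any polylogarithmic $K\ge C\ln(MQ)$, the bounds \eqref{eq:final} and \eqref{eq:lb} determine the value of (P1) up to logarithmic factors. Case (b) also shows that the exponents of $\Phi/T$ in \eqref{eq:rates} cannot be raised when only channel noise is present. Indeed, with equal constant gains and full power, the energy bound holds with $\Phi^{\rm ch}/T=K^2/N^2$.

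Theorem \ref{th:lb} has several limits. Its constants are large, its dependence on $K$ is not tight, and it does not cover constant $K$. Its instances have losses that are bounded at initialization but not globally. Definition \ref{def:prot} excludes local training driven by secret randomness, such as cryptographic keys. Lastly, the assumptions here and in \cite{HYZ} constrain only the local average of the losses, so one sample may carry a WD's whole training loss. Per-sample bounds might permit better sample-level rates when $B_i\gg K$.

\section{Conclusions}
We identified the learning-privacy exponents of over-the-air FD in the query model. The average squared gradient norm scales as $(M\varepsilon)^{-8/7}$, and that of the worst WD scales as $(M\varepsilon)^{-1}$. Both rates are attained with $K^2$ slots per round, a closed-form transceiver and no error floor. The lower bound traces the gap to shared-model learning to a small group of WDs whose hidden models react sharply to the broadcast knowledge.

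\appendices
\section{Proof of Theorem \ref{th:conv}}
Define $\Psi_t=\sum_iw_iF_i(\bth_{i,t};\bq_t)$, so that $\Psi_t\ge0$ and $\Psi_0\le f_{\max}$. The vector $\bq_t^k$ is the mean of all predictions on class $k$. Expanding the squares in \eqref{eq:F} about these means gives
\begin{equation}\label{eq:id}
\sum_iw_iF_i(\bth_{i,t};\br)=\Psi_t+\gamma\|\br-\bq_t\|_\pi^2 .
\end{equation}
By Assumption 2,
\begin{equation}\label{eq:lip}
\|\nabla F_i(\bth;\br)-\nabla F_i(\bth;\br')\|\le2A\sum_k\frac{B_i^k}{B_i}\|\br^k-\br'^k\|.
\end{equation}
The square of the right side is at most $4A^2\chi_i\|\br-\br'\|_\pi^2$ by Cauchy--Schwarz. Its average with weights $w_i$ is at most $4A^2\|\br-\br'\|_\pi^2$ by Jensen's inequality. Put $\be_t=\bar\br_t-\bq_t$. Since $\bq_t\in\Sigma$, projection gives $\|\hat\br_t-\bq_t\|_\pi\le\|\be_t\|_\pi$.

\subsection{Scheme I}
\emph{Payloads and tracking error.} The step \eqref{eq:step} has length at most $\eta\tau$. Hence
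\[
\|\bq_{i,t+1}^k-(1-\beta)\bq_{i,t}^k\|\le\beta+(1-\beta)L_2\eta\tau\le2\beta,
\]
so the tracking payloads have norm at most one. This is immediate for all other payloads.

By \eqref{eq:y}, $\be_{t+1}=(1-\beta)\be_t+2\beta\bm\xi$, where $\bm\xi$ is the noise of that round. The errors are therefore jointly centered Gaussian. We have $\E\|\be_0\|_\pi^2\le T\Phi/R^2=9\Phi/T$ and $\sum_{j\ge0}(1-\beta)^{2j}\le1/\beta$. Thus $X=\frac1R\sum_{t<R}\|\be_t\|_\pi^2$ satisfies
\begin{equation}\label{eq:X}
\E X\le\frac{9\Phi}T+\frac{4\beta T\Phi}{R}\le\nu:=\Phi\Big(\frac9T+12L_2\eta\tau\Big),\qquad \E X^2\le3\nu^2 .
\end{equation}
The second bound holds because $X$ is a nonnegative combination of squared independent standard Gaussians.

\emph{Descent.} Let $\Gamma_t=\sum_iw_i\min\{\|\bg_{i,t}\|^2,\tau\|\bg_{i,t}\|\}$. By smoothness and $\eta\le1/L_1$, the step \eqref{eq:step} lowers $\sum_iw_iF_i(\cdot;\hat\br_t)$ by at least $\eta\Gamma_t/2$. Jensen's inequality gives
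\[
\|\bq_{t+1}-\bq_t\|_\pi^2\le L_2^2\sum_iw_i\|\bth_{i,t+1}-\bth_{i,t}\|^2\le L_2^2\eta^2\Gamma_t .
\]
Applying \eqref{eq:id} with $\br=\hat\br_t$ before and after the step, we obtain
\begin{align*}
\Psi_{t+1}-\Psi_t&\le-\tfrac\eta2\Gamma_t+\gamma\big(\|\hat\br_t-\bq_t\|_\pi^2-\|\hat\br_t-\bq_{t+1}\|_\pi^2\big)\\
&\le-\tfrac\eta2\Gamma_t+2A\eta\|\be_t\|_\pi\sqrt{\Gamma_t}
\le-\tfrac\eta4\Gamma_t+4A^2\eta\|\be_t\|_\pi^2 .
\end{align*}
Summation shows that $\bar\Gamma=\frac1R\sum_{t<R}\Gamma_t\le4f_{\max}/(\eta R)+16A^2X$ in every run. Since $16\sqrt3<28$, \eqref{eq:X} yields $\E\bar\Gamma^2\le\Omega^2$.

\emph{Selection.} The clipped fraction $\varphi_t=\sum_iw_iI_{i,t}$ is at most $\Gamma_t/\tau^2$. The statistic computed by the PS is $\varphi_{t_1}-\varphi_{t_2}+\zeta$, where $\E\zeta^2\le9\Phi/T\le\nu$. Hence $\varphi_{\hat t}\le\min\{\varphi_{t_1},\varphi_{t_2}\}+|\zeta|$. The indices $t_1,t_2$ are independent of each other and of the trajectory, so
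\begin{equation}\label{eq:phi}
\E\varphi_{\hat t}^2\le2\E[\varphi_{t_1}\varphi_{t_2}]+2\nu\le2\Omega^2/\tau^4+2\nu .
\end{equation}
Bounding a selected value by the sum of both candidates also gives $\E\Gamma_{\hat t}\le2\Omega$ and $\E\|\be_{\hat t}\|_\pi^2\le2\nu$.

\emph{Refinement.} Only WDs with $I_{i,\hat t}=1$ move. Afterwards,
\[
\sum_iw_i\|\nabla F_i(\hat\bth_i;\hat\br_{\hat t})\|^2\le\sum_iw_i\min\{\|\bg_{i,\hat t}\|,\tau\}^2\le\Gamma_{\hat t}.
\]
A probability simplex has diameter at most $\sqrt2$, and
\begin{equation}\label{eq:chi}
\sum_k\pi_k(B_i^k/B^k)^2=w_i^2\chi_i .
\end{equation}
The triangle inequality therefore gives $\|\hat\bq-\bq_{\hat t}\|_\pi\le\sqrt{2\chi}\,\varphi_{\hat t}$. By \eqref{eq:lip} and \eqref{eq:phi},
\begin{align*}
\Ea&\le2\E\Gamma_{\hat t}+8A^2\,\E\big[2\|\be_{\hat t}\|_\pi^2+4\chi\varphi_{\hat t}^2\big]\\
&\le4\Omega+(32+64\chi)A^2\nu+64\chi A^2\Omega^2/\tau^4 .
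\end{align*}
Since $A^2\nu\le\Omega/28$ and $\chi\ge1$, this proves \eqref{eq:main}.

For the first rate in \eqref{eq:rates}, choose
\[
\omega=\max\Big\{\frac{L_1f_{\max}}T,\ \frac{A^2\Phi}T,\ \Big(\frac{A^{5/2}L_2f_{\max}\Phi}{T}\Big)^{4/7}\Big\},\qquad
\eta=\frac{f_{\max}}{\omega T},\qquad\tau=(A^2\omega)^{1/4}.
\]
Then $\eta\le1/L_1$ and $\Omega\le(12+252+336)\omega$, so $\Ea=O(\chi\omega)$.

\subsection{Scheme II and the Gradient Count}
Refinement does not increase the local loss. By \eqref{eq:id},
\[
\Psi_{t+1}+\gamma\|\hat\br_t-\bq_{t+1}\|_\pi^2\le\Psi_t+\gamma\|\be_t\|_\pi^2 .
\]
Since $\lfloor T/R\rfloor\ge T/(2R)$, we have $\frac1R\sum_t\E\|\be_t\|_\pi^2\le4R\Phi/T$. Summation gives
\[
\E\|\hat\br_{\hat t}-\hat\bq\|_\pi^2\le f_{\max}/(\gamma R)+4R\Phi/T .
\]
Every WD has $\|\nabla F_i(\hat\bth_i;\hat\br_{\hat t})\|\le\tau$, so \eqref{eq:lip} proves \eqref{eq:main2}. The choices $R=\min\{T,\lceil\sqrt{T/\Phi}\rceil\}$ and $\tau^2=A^2/R$ give the second rate in \eqref{eq:rates}.

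In both schemes, a new broadcast raises a local loss by at most $2\gamma$, and no local step raises it. Each refinement step lowers it by at least $\tau^2/(2L_1)$. A WD thus makes at most $2L_1(f_{\max}+2\gamma T)/\tau^2$ refinement steps, in addition to $O(T)$ other evaluations. \hfill$\square$

\section{Proof of Theorem \ref{th:dp}}
We use the moments accountant \cite{MA}. Fix the public randomness and two datasets of WD $i$. Given the past received signals, every other WD has the same payload under both datasets. The two payloads of WD $i$ differ by at most $2$ per class, whatever its hidden models are. The imaginary part of the received signal is independent noise.

Conditionally on the past, the log-likelihood ratio of round $t$ is therefore Gaussian with mean $u_t/2$ and variance $u_t$, where $u_t\le\sum_k(2\lambda_t^kB_i^k/(\sigma_nB^k))^2$. By \eqref{eq:dp}, the total log-likelihood ratio $\mathcal L$ satisfies $\E e^{\alpha\mathcal L}\le e^{\alpha(\alpha+1)/(2\rho_i)}$ for all $\alpha>0$. Put $\ell=\ln(1/\delta_i)$ and $p=\varepsilon_i/(\ell+\varepsilon_i)$. By Chernoff's bound, with probability at least $1-\delta_i$,
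\[
\mathcal L\le\frac1{2\rho_i}+\sqrt{\frac{2\ell}{\rho_i}}=\varepsilon_i\Big(\frac p4+\sqrt{1-p}\Big)\le\varepsilon_i .
\]
This implies $(\varepsilon_i,\delta_i)$-DP. \hfill$\square$

\section{Proof of Propositions \ref{pr:tx} and \ref{pr:T}}
The first term in \eqref{eq:lambda} enforces \eqref{eq:x}. By the second term and \eqref{eq:chi}, the left side of \eqref{eq:dp} is at most $w_i^2\chi_i/\rho\le1/\rho_i$. In \eqref{eq:y}, bound $(\lambda_t^k)^{-2}$ by the sum of the inverse squares of the two terms. This gives the bound on $\Phi_t$ and proves Proposition \ref{pr:tx}.

For $T\ge T^\ast$, Theorem \ref{th:conv} applies with $\Phi=5TK^2\rho$, and $1/T\le(K^2\rho)^{4/7}\le(K^2\rho)^{1/2}$. The parameter choices in Appendix A give \eqref{eq:rates} for $\Phi\le5T$ as well, with different constants. In the symmetric case, $\rho=2(\ln(1/\delta)+\varepsilon)/(M\varepsilon)^2$. Proposition \ref{pr:T} follows. \hfill$\square$

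\section{Proof of Theorem \ref{th:lb}}
We build a random instance on a binary tree of secret keys. We show that a small error requires finding the root key, that this requires finding every leaf key, and that finding every leaf key violates both (a) and (b). Symbols introduced here are local to this appendix.

\subsection{Parameters}
Fix smooth steps $\psi_1,\psi_2,\psi_3$ with transition intervals $(0.2,0.3)$, $(0.1,0.4)$ and $(0.1,5)$. Each is $0$ to the left of its interval, is $1$ to the right, and has positive derivative inside. Choose an absolute constant $C_0\ge1$ such that
\begin{equation}\label{eq:C0}
C_0\psi_2'\ge3\ \text{ on }[0.2,0.3],\qquad C_0\psi_3'\ge3\ \text{ on }[0.2,3].
\end{equation}
Let $\Lambda=C_1\ln^2N$ and $n=\lceil C_2\ln(MQ)\rceil$, where $C_1,C_2$ are sufficiently large absolute constants. The constant $C$ of the theorem is chosen last.

WDs $1,\dots,m$ form the \emph{minority}, and the others form the \emph{majority}. Put $\phi=m/(M-m)$ and define the scales
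\[
\sa=\begin{cases}\sqrt\phi&\text{for }\Ea,\\ 10^6C_0\Lambda\phi&\text{for }\Em,\end{cases}
\qquad s_0^2=C_0\Lambda\phi\,\sa,\qquad s_l=2^{l/2}s_0 .
\]
Let $m\le M/2$ be the largest integer with $\phi Ns_0\le10^{-4}$. In both cases of the theorem $M\ge N^{2/3}$, so this integer grows with $N$. Up to constant factors,
\begin{equation}\label{eq:phival}
\phi\asymp(N\ln N)^{-4/7}\ \text{ for }\Ea,\qquad \phi\asymp(\sqrt N\ln N)^{-1}\ \text{ for }\Em .
\end{equation}
Let $H$ be the largest integer with $s_H\le10^{-3}$, and put $J=2^H$. For large $N$,
\begin{equation}\label{eq:scales}
\phi\le C_0\Lambda\phi\le s_0\le10^{-3}\sa,\qquad \sa\le10^{-3},\qquad 2\le J\le N^2,\qquad m\varepsilon\le\sqrt J .
\end{equation}
The last inequality follows from $m\varepsilon\le\phi N\le10^{-4}/s_0$ and $Js_0^2>10^{-6}/2$.

\subsection{The Tree Function}
Take a complete binary tree whose $J$ leaves have height $0$ and whose root has height $H$. Split $\mathbb R^D$, with $D=(2H+2)n$, into blocks of dimension $n$. There is an address block of scale $\sa$ and a root block of scale $s_H$. For each $l<H$, there are a left and a right block of scale $s_l$. All left children of height $l$ share the left block, and all right children share the right block. Write $\bth[v]$ for the block of node $v$, and $\bth[\mathrm a]$ for the address block.

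Each leaf $j$ has a fixed unit vector $\ba_j\in\mathbb R^n$, its \emph{address}. We take the addresses at mutual distance at least $1$. Normalized random sign vectors achieve this with positive probability, since $J^2e^{-n/8}<1$.

Each node $v$ has a random \emph{key} $\bz_v\in\{\pm n^{-1/2}\}^n$. Keys of internal nodes are independent and uniform. For the leaves, let $\kappa=10^{-4}$. Draw all coordinates of all vectors $\sqrt n\,\bmu_j$ independently, with density proportional to $(1-p^2)^{\kappa-1}$ on $(-1,1)$. Given these, draw $\bz_j,\bz_{1,j},\dots,\bz_{m,j}\in\{\pm n^{-1/2}\}^n$ independently, with independent coordinates and mean $\bmu_j$. A coordinate of $\bz_{i,j}$ differs from that of $\bz_j$ with probability $\kappa/(2\kappa+1)$. By Hoeffding's inequality and a union bound, with probability at least $0.9$,
\begin{equation}\label{eq:close}
\|\bz_{i,j}-\bz_j\|\le0.05\qquad\text{for all }i\le m\text{ and all leaves }j .
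\end{equation}

For a node $v$ of height $l$, put $d_v=\|\bth[v]/s_l-\bz_v\|$. For a leaf $j$, also put $d_j^{\rm a}=\|\bth[\mathrm a]/\sa-\ba_j\|$. Define the \emph{switch} at $v$ between functions $X$ and $Y$ by
\[
[X,Y]_v=\psi_1(d_v)X+(1-\psi_1(d_v))Y+s_l^2\psi_2(d_v).
\]
For a leaf $j$, let $U_j=s_0^2\psi_3(d_j^{\rm a})$. For a node $v$ of height $l\ge1$, with left child $v'$ and right child $v''$, let
\begin{equation}\label{eq:U}
U_v=\Big[\,U_{v'}+(l+1)s_l^2,\ \big[\,U_{v''}+s_l^2,\ s_l^2\psi_3(d_v)\big]_{v''}\Big]_{v'} .
\end{equation}
Let $U$ be the function of the root. Note that $U_v$ involves only the address block, blocks of height less than $l$, and $\bth[v]$. It depends on $\bth[v]$ only through $d_v$, and is nondecreasing in $d_v$.

\begin{lemma}\label{lem:U}
In every switch in \eqref{eq:U}, the first argument is at least the second. Moreover, $0\le U\le\Lambda$, $\|\nabla U\|\le\Lambda$ and $\|\nabla^2U\|\le\Lambda/2$.
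\end{lemma}
\begin{proof}
We show by induction that $0\le U_v\le(2l+1)s_l^2$. This holds for leaves. Since $s_l^2=2s_{l-1}^2$, the inner switch lies in $[0,(l+1)s_l^2]$ and the outer one lies in $[0,(2l+1)s_l^2]$. The ordering of the arguments follows too.

The steps are constant near zero. Hence each step applied to $d_v$ is smooth in $\bth$, with gradient $O(1/s_l)$ and Hessian $O(1/s_l^2)$, where the constants are absolute. Leaves have gradient $O(s_0)$ and Hessian $O(1)$, since $s_0\le\sa$. By the product rule, a switch at height $l$ adds $O((l+1)s_l)$ to the larger gradient bound of its arguments. Summing over heights gives $\|\nabla U_v\|=O((l+1)s_l)$. Similarly, the switch adds
\[
O\big(1+|X-Y|/s_l^2+\|\nabla X-\nabla Y\|/s_l\big)=O(l+1)
\]
to the larger Hessian bound. Thus $\|\nabla^2U\|=O(H^2)$. Since $H\le2\log_2N$, a large $C_1$ suffices.
\end{proof}

\subsection{The FD Instance}
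Let $b(\bth)=2\max\{\|\bth\|-2,0\}^2$. Every majority WD has the function
\[
V_i(\bth)=V(\bth):=\frac12\|\bth\|^2+\frac{U(\bth)}\Lambda+\frac\phi2\sum_{\text{blocks }\ast}\frac{\|\bth[\ast]\|^2}{s_\ast}+b(\bth),
\]
where $s_\ast$ is the scale of the block. For $i\le m$, let $\mathbf c_{i,j}\in\mathbb R^D$ have $\ba_j$ in the address block, $\bz_{i,j}$ in the block of leaf $j$, and zeros elsewhere. Put
\[
\mathcal C_i=\operatorname{conv}\{\mathbf c_{i,j}:j\text{ a leaf}\},\qquad V_i(\bth)=\tfrac12\operatorname{dist}(\bth,\mathcal C_i)^2+b(\bth).
\]
All $V_i$ are nonnegative, satisfy $V_i(\mathbf0)\le1$, and have Lipschitz gradients with an absolute constant. By Lemma \ref{lem:U}, $V$ is $\frac12$-strongly convex. Apart from the contribution of $b$, the radial derivative of $V_i$ is at least $\|\bth\|-1$ for the majority and $\|\bth\|-\sqrt2$ for the minority. Consequently,
\begin{equation}\label{eq:radial}
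\|\nabla V_i(\bth)\|\ge\max\{\|\bth\|-\sqrt2,\ 4(\|\bth\|-2)\}.
\end{equation}

Fix a smooth function $\varpi$ with $0\le\varpi'\le1$ that equals the identity on $[0,4]$ and is constant on $[5,\infty)$. Let $\Pi(\bth)=\varpi(\|\bth\|)\bth/\|\bth\|$, with $\Pi(\mathbf 0)=\mathbf 0$. This map is $1$-Lipschitz, has norm at most $5$, and has bounded second derivative. The hypothesis on $K$ gives $D\le K(K-1)$. Hence there is a linear isometry $\mathbf W$ from $\mathbb R^D$ into the space of $K$-tuples of zero-sum vectors in $\mathbb R^K$. Each feature records its class, and the model outputs on class $k$ the $k$-th vector of
\[
\frac1K\mathbf1+\frac1{10K}\mathbf W\Pi(\bth).
\]
These outputs are strictly positive probability vectors.

Put $\bar\gamma=\gamma/(50K^3)$. One designated sample of WD $i$ has training loss
\[
B_i\bar\gamma\big(V_i(\bth)+13-\tfrac12\|\Pi(\bth)\|^2\big)\ge0,
\]
and its other samples have training loss zero. At a minority WD, the feature of this sample contains the list $(\bz_{i,j})_j$, so replacing the list changes one sample. At a majority WD, the feature is a fixed symbol. The keys $\bz_v$ are parameters of the loss $f$ on that symbol.

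Expanding \eqref{eq:F} gives, up to a term independent of $\bth$,
\begin{equation}\label{eq:embed}
F_i(\bth;\br)=\bar\gamma\big(V_i(\bth)-\langle\Pi(\bth),\bx(\br)\rangle\big),\qquad \bx(\br)=10K\,\mathbf W^\top(\br-\mathbf1/K).
\end{equation}
On $\Sigma$ we have $\|\bx(\br)\|\le10K^{3/2}$, so the smoothness constant is $O(\gamma K^{-3/2})$. The model is $1/(10K)$-Lipschitz. At the initial point $\bth_{i,0}=\mathbf0$, the full loss \eqref{eq:F} is at most $14\bar\gamma+\gamma\le2\gamma$. Assumptions 1--3 therefore hold for large $C$.

For the output models, set
\[
\bx=\bx(\hat\bq)=\frac1M\sum_i\Pi(\hat\bth_i),\qquad \bg_i=\nabla V_i(\hat\bth_i)-\nabla\Pi(\hat\bth_i)^\top\bx .
\]
By \eqref{eq:embed}, $\nabla F_i(\hat\bth_i;\hat\bq)=\bar\gamma\bg_i$. Suppose, for contradiction, that the error under consideration is at most $(10^{-5}\bar\gamma\phi)^2$ on every instance of this family. Then $\frac1M\sum_i\E\|\bg_i\|\le10^{-5}\phi$ and $\frac1m\sum_{i\le m}\E\|\bg_i\|\le\sqrt2\cdot10^{-5}\sa$. For $\Ea$, the latter uses $M/m\le2/\phi$ and $\sa=\sqrt\phi$. For $\Em$, it uses $\phi\le\sa$. By Markov's inequality, with probability at least $3/4$,
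\begin{equation}\label{eq:good}
\frac1M\sum_{i=1}^M\|\bg_i\|\le10^{-4}\phi,\qquad\frac1m\sum_{i=1}^m\|\bg_i\|\le10^{-4}\sa .
\end{equation}

\subsection{Stationarity Requires the Root Key}
Say that a point \emph{touches} $v$ if $d_v\le1/2$ at that point.

\begin{lemma}\label{lem:root}
If \eqref{eq:close} and \eqref{eq:good} hold, then the output of some majority WD touches the root.
\end{lemma}
\begin{proof}
\emph{Step 1: the majority outputs are close to one point.} Let $\by$ be the unique solution of $\nabla V(\by)=\bx$. Since $\|\bx\|\le5$, \eqref{eq:radial} gives $\|\by\|\le3.5$. If $\|\bg_i\|\le1$, then likewise $\|\hat\bth_i\|\le3.5$. In that case $\Pi$ is the identity near $\hat\bth_i$, and $\nabla V_i(\hat\bth_i)=\bx+\bg_i$. For such a majority WD, strong convexity gives
\begin{equation}\label{eq:near}
\|\hat\bth_i-\by\|\le2\|\bg_i\|.
\end{equation}
Every WD has $\|\Pi(\hat\bth_i)-\by\|\le9$, so every majority WD has $\|\Pi(\hat\bth_i)-\by\|\le9\|\bg_i\|$. Averaging and using \eqref{eq:good}, we get $\|\bx-\by\|\le10\phi$.

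Let $\tilde\by$ be $\by$ with each block divided by its scale. Then
\[
\bx-\by=\nabla U(\by)/\Lambda+\phi\tilde\by+\nabla b(\by).
\]
Suppose that a block of $\tilde\by$ has norm greater than $10$. All steps involving that block are then locally constant, so $\nabla U$ vanishes in it. Since $\nabla b(\by)$ is a nonnegative multiple of $\by$, this forces $\|\bx-\by\|>10\phi$, a contradiction. Thus all blocks of $\tilde\by$ have norm at most $10$. It follows that $\|\by\|^2\le100(\sa^2+3s_H^2)\le0.02^2$. In particular, $\nabla b(\by)=\mathbf0$ and $\|\bx\|\le0.1$.

\emph{Step 2: the effect of the minority.} For $i\le m$, let $\bp_i$ be the projection of $\hat\bth_i$ onto $\mathcal C_i$, and let $\bar\bp=\frac1m\sum_{i\le m}\bp_i$. If $\|\bg_i\|\le0.1$, then \eqref{eq:radial} gives $\|\hat\bth_i\|<2$, and so $\hat\bth_i-\bp_i=\bx+\bg_i$. By the characterization of projections,
\begin{equation}\label{eq:argmax}
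\bp_i\ \text{ maximizes }\ \langle\cdot,\bx+\bg_i\rangle\ \text{ over }\mathcal C_i .
\end{equation}
Since $\|\Pi(\hat\bth_i)-\bx-\bp_i\|\le7$ always, this norm is at most $70\|\bg_i\|$ for every minority WD. Summing over both groups gives
\[
\|(M-m)(\bx-\by)-m\bar\bp\|\le70\sum_i\|\bg_i\|.
\]
By \eqref{eq:good} and $m\le M/2$, we conclude that $\|\nabla U(\by)/(\Lambda\phi)+\tilde\by-\bar\bp\|\le0.1$.

Let $\bz$ be a key or an address, let $\ast$ be its block, and suppose that $d=\|\tilde\by[\ast]-\bz\|>0$. Denote by $\partial_{\bz}U$ the derivative of $U$ at $\by$ along the unit vector $(\tilde\by[\ast]-\bz)/d$ in that block. Taking the inner product with this unit vector yields
\begin{equation}\label{eq:force}
\frac{\partial_{\bz}U}{\Lambda\phi}+d\le\|\bz-\bar\bp[\ast]\|+0.1\le2.1 .
\end{equation}

\emph{Step 3: induction on the tree.} All distances are now evaluated at $\by$. Call $v$ \emph{active} if, near $\by$, the difference $U-U_v$ is a constant plus a nonnegative combination of terms $\psi_2(d_w)$. Here each $w$ must be $v$, an ancestor of $v$, or the left sibling of one of these. Such terms involve neither the address block nor any block below $v$, and they contribute nonnegatively to $\partial_{\bz_v}U$. The root is active. We claim that every active node has $d_v<0.2$.

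First, let $j$ be an active leaf. If $d_j^{\rm a}\ge0.2$, then
\[
\partial_{\ba_j}U=(s_0^2/\sa)\psi_3'(d_j^{\rm a})=C_0\Lambda\phi\,\psi_3'(d_j^{\rm a}).
\]
By \eqref{eq:C0}, the left side of \eqref{eq:force} is at least $3$, whether $d_j^{\rm a}\le3$ or $d_j^{\rm a}>3$. Hence $d_j^{\rm a}<0.2$.

For $j'\ne j$, put $u=\|\ba_j-\ba_{j'}\|\ge1$. The address block contributes at least $\sa(u^2/2-0.2u)\ge0.3\sa$ to $\langle\mathbf c_{i,j}-\mathbf c_{i,j'},\by\rangle$. The leaf blocks contribute at least $-20s_0$. Since $\|\mathbf c_{i,j}-\mathbf c_{i,j'}\|\le3$,
\[
\langle\mathbf c_{i,j}-\mathbf c_{i,j'},\bx+\bg_i\rangle\ge0.3\sa-20s_0-30\phi-3\|\bg_i\|.
\]
By \eqref{eq:scales}, this is positive whenever $\|\bg_i\|\le0.05\sa$, and then \eqref{eq:argmax} gives $\bp_i=\mathbf c_{i,j}$. By \eqref{eq:good}, at most a fraction $0.002$ of the minority violates this condition. Using \eqref{eq:close}, we obtain $\|\bz_j-\bar\bp[j]\|\le0.054$. If $d_j>0$, then $\partial_{\bz_j}U\ge0$, and \eqref{eq:force} gives $d_j\le0.154$. The claim holds for leaves.

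Next, let $v$ be active with height $l\ge1$. Suppose that $d_{v'}\in[0.2,0.3]$. In the outer switch of \eqref{eq:U}, the first argument is at least the second and is nondecreasing in $d_{v'}$. The second argument does not involve the block of $v'$. Therefore
\[
\partial_{\bz_{v'}}U\ge s_{l-1}\psi_2'(d_{v'})\ge3\Lambda\phi,
\]
contradicting \eqref{eq:force}. If $d_{v'}>0.3$, then $v'$ is active, contradicting the induction hypothesis. Hence $d_{v'}<0.2$, and near $\by$ the function $U_v$ equals the inner switch plus $s_{l-1}^2\psi_2(d_{v'})$. The same argument applied to the inner switch gives $d_{v''}<0.2$. Near $\by$ we now have
\[
U_v=s_l^2\psi_3(d_v)+s_{l-1}^2\big(\psi_2(d_{v'})+\psi_2(d_{v''})\big).
\]
If $d_v\ge0.2$, then $\partial_{\bz_v}U\ge s_l\psi_3'(d_v)\ge C_0\Lambda\phi\,\psi_3'(d_v)$. As before, this contradicts \eqref{eq:force}. The claim follows.

In particular, the root distance at $\by$ is less than $0.2$. By \eqref{eq:good}, some majority WD has $\|\bg_i\|\le2\cdot10^{-4}\phi$. By \eqref{eq:near}, its output is within $0.3s_H$ of $\by$, and so it touches the root.
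\end{proof}

\subsection{The Root Key Requires Every Leaf Key}
List the queries of the majority by round, then by WD, then in local order. Append the majority outputs. The list has at most $\bar Q=M(Q+1)$ points. Call a node \emph{found} if a point in the list touches it.

For a node $v$, obtain $U^{(v)}$ from $U$ by replacing $\psi_1(d_v)$, $\psi_2(d_v)$ and $\psi_3(d_v)$ by $1$. This function does not involve $\bz_v$. It agrees with $U$ near any point that touches neither $v$ nor both children of $v$, since $\psi_3(d_v)$ is multiplied by $(1-\psi_1(d_{v'}))(1-\psi_1(d_{v''}))$. For a leaf, it agrees with $U$ near any point that does not touch that leaf.

The \emph{$v$-blind run} uses the same randomness as the true run, but answers majority queries with $U^{(v)}$ in place of $U$. If necessary, we extend the protocol to such answers arbitrarily, within its query limit.

Let $v$ be internal. Suppose that $v$ is found, and that no point before the first one touching $v$ touches both children. All earlier answers then agree in the two runs, so this first point also occurs in the $v$-blind run. That run is independent of $\bz_v$. If a point touches $v$, its normalized block has inner product at least $\sqrt3/2$ with $\bz_v$. For a fixed point, this has probability at most $e^{-3n/8}$ by Hoeffding's inequality.

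Thus, except with probability $J\bar Qe^{-3n/8}\le0.1$, every found internal node has both children found. Combining this with \eqref{eq:close}, \eqref{eq:good} and Lemma \ref{lem:root} gives
\begin{equation}\label{eq:all}
\Pr\{\text{every leaf is found}\}\ge1/2 .
\end{equation}

\subsection{Finding Every Leaf Key Exceeds the Budget}
Let $\hat\bz_j$ be the block of leaf $j$, normalized to unit length, of the first listed point that touches $j$. Put $\hat\bz_j=\mathbf0$ if there is no such point. By \eqref{eq:all}, $\E\langle\hat\bz_j,\bz_j\rangle\ge\sqrt3/4$.

The first touching point also occurs in the $j$-blind run, which is independent of $\bz_j$ given $\bmu_j$. Given $\bmu_j$, the inner product of $\bz_j-\bmu_j$ with a fixed unit vector is sub-Gaussian with variance proxy $1/n$. Taking the maximum over the points of the blind run and the zero vector gives
\begin{equation}\label{eq:blind}
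\E\langle\hat\bz_j,\bz_j-\bmu_j\rangle\le\sqrt{2\ln(\bar Q+1)/n}.
\end{equation}

We now use the fingerprinting identity \cite[Lemma 10]{SU}, rescaled to signs. Let $p$ have density proportional to $(1-p^2)^{\kappa-1}$, and let $X_0,\dots,X_m$ be conditionally independent signs with mean $p$. Then every real function $g$ of these signs satisfies
\begin{equation}\label{eq:fp}
\E\Big[g\sum_{i=0}^m(X_i-p)\Big]=2\kappa\,\E[gp].
\end{equation}
Indeed, the conditional expectation on the left is $(1-p^2)\frac{d}{dp}\E[g\mid p]$, and integration by parts gives \eqref{eq:fp}.

Apply \eqref{eq:fp} to each coordinate of $\hat\bz_j$, averaging over all other randomness. The signs are the corresponding coordinates of $\sqrt n\,\bz_j,\sqrt n\,\bz_{1,j},\dots,\sqrt n\,\bz_{m,j}$. With \eqref{eq:blind} and a large $C_2$, we obtain
\[
\sum_{i=1}^m\E\langle\hat\bz_j,\bz_{i,j}-\bmu_j\rangle
=2\kappa\,\E\langle\hat\bz_j,\bz_j\rangle-(1+2\kappa)\,\E\langle\hat\bz_j,\bz_j-\bmu_j\rangle\ge\frac\kappa2 .
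\]
Hence $Z_i=\sum_j\langle\hat\bz_j,\bz_{i,j}-\bmu_j\rangle$ satisfies
\begin{equation}\label{eq:low}
\sum_{i=1}^m\E Z_i\ge\kappa J/2 .
\end{equation}

Fix $i\le m$. Run the protocol with the list of WD $i$ replaced by a fresh copy, drawn independently given $(\bmu_j)_j$. Define $Z_i'$ from the vectors $\hat\bz_j$ of this new run and the \emph{original} list $(\bz_{i,j})_j$. Given the means, the new run is independent of that list. Thus $Z_i'$ is centered and sub-Gaussian with variance proxy $J/n$. Also, $|Z_i|,|Z_i'|\le2J$.

In case (a), fix the means, keys and lists, including the fresh copy. The majority's queries and outputs are then functions of the broadcasts and the public randomness. Hence $Z_i$ and $Z_i'$ satisfy the $(\varepsilon,\delta)$ inequalities in both directions, and this persists after averaging. Integrating the tails of their positive and negative parts gives
\[
\E Z_i\le e^\varepsilon\E(Z_i')_+-e^{-\varepsilon}\E(Z_i')_-+4J\delta
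=\sinh(\varepsilon)\,\E|Z_i'|+4J\delta\le2\varepsilon\sqrt{J/n}+4J/M .
\]

In case (b), also fix all randomness other than the channel noise. Along any received history, only the signals of WD $i$ differ between the two runs. The received difference has total energy at most $4\varepsilon^2\sigma_n^2$. By the chain rule, the Kullback--Leibler divergence between the runs is at most $2\varepsilon^2$. The Donsker--Varadhan inequality gives $\alpha\E Z_i\le2\varepsilon^2+\alpha^2J/(2n)$ for every $\alpha>0$. Hence $\E Z_i\le2\varepsilon\sqrt{J/n}$.

In both cases, summing over $i\le m$ and using \eqref{eq:scales} gives
\[
\sum_{i=1}^m\E Z_i\le\big(2/\sqrt n+4\phi\big)J .
\]
For large $C_2$ and $N$, this contradicts \eqref{eq:low}. Some instance therefore has error greater than $(10^{-5}\bar\gamma\phi)^2$. Substituting $\bar\gamma=\gamma/(50K^3)$ and \eqref{eq:phival} proves \eqref{eq:lb}. \hfill$\square$

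\end{document}
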